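# The computational price of adaptation for distributed spectral algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distributed spectral algorithm attains the minimax learning rate when its regularization parameter and its number of machines match the regularity $r$ of the regression function. This regularity is unknown, and cross-validation costs as much as the least regular problem it allows for. We determine how much of that cost is necessary. Let $d_r=N^{\beta/(2r+\beta)}$, where $N$ is the sample size and $\beta$ is the exponent of the effective dimension, and let $r_0\ge 1/2$ be the least regularity allowed. We select both parameters with $\widetilde O(N\sqrt{d_{r_0}})$ kernel evaluations, and obtain the minimax rate with no logarithmic loss. A variant tunes and trains at total cost $\widetilde O(N\max\{d_r,\sqrt{d_{r_0}}\})$. We prove a matching lower bound for all procedures whose kernel evaluations depend on the labels through a stopping rule and polylogarithmically many bits. For these procedures, adaptation is computationally free exactly when $r\le 2r_0+\beta/2$. No eigenfunction condition is needed.

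Keywords: distributed learning, spectral algorithm, parameter selection, kernel query complexity

## 1. Introduction

A main purpose of divide-and-conquer learning [27] is to save computation. The saving is usually calculated for parameters supplied by an oracle. This paper asks how much of it survives when the parameters must be found from the data.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H_K$. The sample $D=\{(x_i,y_i)\}_{i=1}^N$ is drawn independently from a law $\rho$ on $\mathcal X\times[-1,1]$ with regression function $f_\rho$. Write $K_x=K(\cdot,x)$, let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$, and put $Lf=\int f(x)K_x\,d\rho_X$.

Take $m$ disjoint subsets $D_j$ of size $n=\lfloor |D|/m\rfloor$, and let $L_{D_j}=n^{-1}\sum_{D_j}K_x\otimes K_x$. The distributed spectral algorithm is

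$$
\overline f_{D,\lambda}=\frac1m\sum_{j=1}^m f_{D_j,\lambda},\qquad f_{D_j,\lambda}=g_\lambda(L_{D_j})\frac1n\sum_{(x,y)\in D_j}yK_x. \tag{1}
$$

We fix an integer $\nu\ge1$ and allow any filter of qualification at least $\nu$. That is, for some $b$ and all $\sigma\in[0,1]$ and $\lambda\in(0,1]$,

$$
|g_\lambda(\sigma)|(\sigma+\lambda)\le b,\qquad |1-\sigma g_\lambda(\sigma)|(\sigma+\lambda)^\nu\le b\lambda^\nu. \tag{2}
$$

Tikhonov regularization has $\nu=1$. Landweber iteration and spectral cut-off allow every $\nu$.

Fix $R,C_0>0$. For $r\ge1/2$ and $0<\beta\le1$, let $\mathcal P(r,\beta)$ be the class of problems $(\mathcal X,K,\rho)$ with

$$
f_\rho=L^ru,\quad \|u\|_\rho\le R,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big((L+\lambda I)^{-1}L\big)\le C_0\lambda^{-\beta}\quad(\lambda>0). \tag{3}
$$

The oracle parameter, the corresponding dimension and the minimax rate [6] are

$$
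\lambda_r=N^{-\frac1{2r+\beta}},\qquad d_r=\lambda_r^{-\beta}\le\sqrt N,\qquad \varepsilon_r^2=\lambda_r^{2r}=d_r/N.
$$

Guo, Lin and Zhou [13] proved that (1) has risk $O(\varepsilon_r^2)$ when $r\le\nu$ and

$$
\lambda=\lambda_r,\qquad m\le\lambda_r^{-\min\{2,\,2r-1\}}. \tag{4}
$$

They noted that cross-validating $m$ requires a new partition for every candidate. They asked for an efficient selection rule with a proof, even for Tikhonov regularization. Blanchard and Mücke [5] also raised the problem of choosing both parameters. The obstacle is that a search must rule out rough regression functions, and the usual way to do so is to fit them.

We rule them out without fitting them. The bias of an average of local estimators is the bias of one of them, so it can be measured on a fraction of the machines. The squared norm of an estimator built from $n$ points in effective dimension $d$ carries a noise term $d/n$. The inner product of two independent estimators has no such term and fluctuates by only $\sqrt d/n$. Hence about $N/\sqrt d$ points suffice to decide whether the squared bias exceeds $d/N$. We make this argument work for every kernel, and then show that the factor $\sqrt d$ is all that can be saved.

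## 2. Main results

Constants in $\lesssim$ and $\asymp$ may depend on $r,r_0,\beta,\nu,b,R,C_0$. The notation $\widetilde O$ also hides a fixed power of $\log N$. All statements are for sufficiently large $N$.

### 2.1. Procedures and their cost

As in [9, 11], inputs are accessed only through the kernel, and we count kernel evaluations.

**Definition 1.** A *procedure with $B$ bits of feedback* has two parts.

- The *sampler* requests entries $K(x_i,x_j)$ one at a time. It may use a random seed and all earlier answers, but it does not see the labels. Up to $B$ times, it may ask the analyst for a bit.
- The *analyst* sees the labels, the seed and all answers. It decides when to stop and returns a predictor $\hat f$. The value $\hat f(z)$ may be any measurable function of this information and of $(K(z,x_i))_{i\le N}$.

The *cost* is the number of entries requested.

**Example 1 (Cross-validation).** Fitting (1) on a grid of pairs $(\lambda,m)$ and comparing validation errors needs no feedback. Refitting the winner, or searching the grid in polylogarithmically many adaptive steps, needs polylogarithmically many bits.

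**Example 2 (Incremental Nyström methods).** Centres may be chosen uniformly, by leverage scores or by pivoting on the kernel matrix. They may be added until an arbitrary label-dependent criterion is met. This needs no feedback, because stopping is free.

### 2.2. Optimal cost of adaptation

Our first theorem answers the question of [13] for algorithm (1) itself. It is proved in section 5.

**Theorem 1.** *Let $1/2\le r_0\le\nu$. There is a rule, depending only on $N,r_0,\nu$, that computes $(\hat\lambda,\hat m)$ from the first half of the sample. For every $r\in[r_0,\nu]$ and $\beta\in(0,1]$, the following hold uniformly on $\mathcal P(r,\beta)$.*

*(a) The expected cost of the rule is $\widetilde O(N\sqrt{d_{r_0}})$.*

*(b) For every filter satisfying (2), algorithm (1), run on the second half with parameters $(\hat\lambda,\hat m)$, satisfies*
$$E\|\overline f-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\beta}}.$$

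*(c) With probability at least $1-N^{-3}$,*
$$\hat m\gtrsim\hat\lambda^{-\min\{2,2r-1\}}/\log N,\qquad \|\mathbf 1_{[0,\hat\lambda)}(L)f_\rho\|_\rho\lesssim\varepsilon_r.$$

If $r$ is the exact regularity, in the sense that $\|\mathbf 1_{[0,\lambda)}(L)f_\rho\|_\rho\ge\lambda^{r+o(1)}$, then (c) shows that $\hat m$ reaches the limit (4) up to a factor $N^{o(1)}$. The rule costs $\widetilde O(N^{5/4})$ at most. A single run of (1) under (4) costs order $N^2/m\ge N^{4/3}$, so tuning is polynomially cheaper than that one run.

The training cost can also be lowered, by using local subsets of about the size of the effective dimension.

**Theorem 2.** *Let $1/2\le r_0\le\nu$. There is a procedure with $O(\log\log N)$ bits of feedback, depending only on $N,r_0,\nu$, such that for every $r\in[r_0,\nu]$ and $\beta\in(0,1]$, uniformly on $\mathcal P(r,\beta)$,*

$$
E\|\hat f-f_\rho\|_\rho^2\lesssim N^{-\frac{2r}{2r+\beta}},\qquad E[\mathrm{cost}]=\widetilde O\big(Nd_r+N\sqrt{d_{r_0}}\big).
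$$

Both terms are necessary. The next theorem is proved in section 6.

**Theorem 3.** *Fix $r\ge1/2$, $\beta\in(0,1]$ and an integer $a\ge1$, and put $p=\lceil\log N\rceil^a$. Suppose that a procedure with $p$ bits of feedback has risk at most $p\,\varepsilon_r^2$ on all of $\mathcal P(r,\beta)$.*

*(a) For some problem in $\mathcal P(r,\beta)$ with $f_\rho=0$, its cost exceeds $N\sqrt{d_r}/p^{20}$ with probability $1-o(1)$.*

*(b) For some problem in $\mathcal P(r,\beta)$, its cost exceeds $Nd_r/p^{42}$ with probability $1-o(1)$.*

Part (a) says that a guarantee for rough functions must be paid for even when the regression function is zero.

**Corollary 1.** *Let $1/2\le r_0\le r$. Among procedures with polylogarithmic feedback that attain the minimax rates on both $\mathcal P(r_0,\beta)$ and $\mathcal P(r,\beta)$, the least worst-case expected cost on $\mathcal P(r,\beta)$ is, up to logarithmic factors,*

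$$
N^{\,1+\max\left\{\frac{\beta}{2r+\beta},\ \frac{\beta}{2(2r_0+\beta)}\right\}}.
$$

*This exponent equals the optimal exponent for known $r$ if and only if $r\le2r_0+\beta/2$.*

Adaptation is therefore free on the whole Tikhonov range $[1/2,1]$. A price appears only at the higher regularities for which other spectral filters are designed. For $r_0=1/2$ and $\beta=1$, the optimal cost falls from $N^{3/2}$ at $r=1/2$ to $N^{5/4}$ at $r=3/2$, and stays there.

## 3. Related work and discussion

Statistical adaptation can be achieved by hold-out [7] or by Lepskii's principle [4]. Rules for distributed ridge regression include [18, 26]. These methods compare fitted candidates. Combining hold-out with leverage score Nyström methods [16, 20, 23, 24] gives adaptation over $r\ge1/2$ at cost $\widetilde O(Nd_{1/2})$, whatever the true regularity. We know of no better earlier bound for general kernels. Theorem 2 improves it by a power of $N$ for every $r>1/2$.

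For known $r\le1$, Nyström methods already cost $\widetilde O(Nd_r)$, and restriction (4) was relaxed in [17]. For $r>1$, the bound in [16] requires $N^{\beta r/(2r+\beta)}$ centres.

The closest work in spirit is that of Blanchard, Hoffmann and Reiß [3]. In a sequence model with $q$ coordinates, where the residual norm is available, they show that sequential stopping adapts only when the oracle index is at least of order $\sqrt q$. Celisse and Wahl [8] carried residual-based stopping to kernel methods; see also [21]. The plain residual leaves an error of order $N^{-1/2}$, and their smoothed residual requires applying a smoother to the whole sample. We charge for the computation of such statistics, and our lower bound allows arbitrary ones.

The square root has the same origin in [3] and here: a squared norm is easier to estimate than a vector [2, 14]. Kong and Valiant [15] used this fact to estimate attainable accuracy from samples too small for learning.

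Lower bounds on kernel evaluations were proved in [9] for minimizing a training objective, and in [11] for approximating the ridge coefficient vector. The latter paper asks for bounds in terms of statistical risk. Neither treats adaptation.

Several of our tools are borrowed. Lemma 1 is a version of recursive leverage score sampling [20, 23]. The use of a fresh batch in each factor of a Neumann series appears in [1], and extrapolated Tikhonov regularization in [12]. Our threshold rule is of Lepskii type, and section 6 builds on the second moment method [14]. The main new steps are the measurement of the bias curve in propositions 1–3 and the likelihood bound for adaptively sampled Gram matrices in proposition 5.

**Remark.** The results have three limits. They count kernel evaluations, and we make no optimality claim for arithmetic operations. The lower bounds are worst-case over kernels, and the hard kernel depends on $N$. Finally, theorem 3 does not cover samplers with unrestricted access to the labels, such as greedy selection of centres by residuals. We have not proved the bound for those.

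## 4. Second moment bounds for averaged local iterations

In sections 4 and 5 the problem lies in $\mathcal P(r,\beta)$ with $r_0\le r\le\nu$. Put $T=\lceil\log N\rceil$ and, on $\mathcal H_K$,

$$
A_\lambda=L+\lambda I,\qquad f_\lambda=A_\lambda^{-1}Lf_\rho,\qquad \ell_\lambda(x)=\langle K_x,A_\lambda^{-1}K_x\rangle_K.
$$

Then $\ell_\lambda\le1/\lambda$ and $E\ell_\lambda=\mathcal N(\lambda)$. Since $r\ge1/2$, we may regard $f_\rho$ as an element of $\mathcal H_K$ with $\|f_\rho\|_K\le R$. Recall that $\|h\|_\rho=\|L^{1/2}h\|_K$ and $\|h\|_\infty\le\|h\|_K$. A sample point is *fresh* if it has not been used before.

We first build sparse approximations $\widetilde L_\lambda$ of $L$. Write
$$\tilde\ell_\lambda(x)=\langle K_x,(\widetilde L_\lambda+\lambda I)^{-1}K_x\rangle_K,$$
and start from $\widetilde L_2=0$. For $\lambda=1,\frac12,\frac14,\dots$, take $T^8/\lambda$ fresh points and keep each with probability $\lambda\tilde\ell_{2\lambda}(x)\le1/2$. Call the collection $Z_\lambda$ of kept points the *dictionary*, and set

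$$
\widetilde L_\lambda=T^{-8}\sum_{x\in Z_\lambda}\frac{K_x\otimes K_x}{\tilde\ell_{2\lambda}(x)},\qquad \hat d_\lambda=T^{10}+T^{-8}|Z_\lambda|.
$$

Stop at the first value $\lambda_{\min}$ for which $\hat d_\lambda\ge N\lambda^{2r_0}$, and let $\Lambda=\{1,\frac12,\dots,\lambda_{\min}\}$. Always $\lambda_{\min}\ge T^{10}/(2N)$. Hence $|\Lambda|\le2T$, and at most $4N/T^2$ points are used. By Woodbury's identity, applying $(\widetilde L_\lambda+\mu I)^{-1}$ to a function requires only its values on $Z_\lambda$ and the Gram matrix of $Z_\lambda$.

**Lemma 1.** *With probability at least $1-N^{-4}$, the construction costs $\widetilde O(N)$, we have $\lambda_{\min}\lesssim\lambda_r$, and for all $\lambda\in\Lambda$,*

$$
\|A_\lambda^{-1/2}(\widetilde L_\lambda-L)A_\lambda^{-1/2}\|\le T^{-3},\qquad \hat d_\lambda\asymp\mathcal N(\lambda)+T^{10},\qquad \hat d_\lambda\lesssim\min\{N\lambda,d_{r_0}\}. \tag{5}
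$$

**Proof.** We use the operator Bernstein inequality [19, 25]. Let $X_i$ be independent, centred and self-adjoint, with $\|X_i\|\le U$, $\|\sum EX_i^2\|\le v$ and $\operatorname{Tr}\sum EX_i^2\le kv$ for some $k\ge1$. Then
$$P\Big(\Big\|\sum X_i\Big\|>t\Big)\le Ck\exp\Big(-\frac{t^2}{2v+2Ut/3}\Big).$$

Suppose that $\frac12A_{2\lambda}\preceq\widetilde L_{2\lambda}+2\lambda I\preceq2A_{2\lambda}$, which holds initially. Then $\ell_\lambda/4\le\tilde\ell_{2\lambda}\le2\ell_\lambda$. The operator $A_\lambda^{-1/2}\widetilde L_\lambda A_\lambda^{-1/2}$ has mean $LA_\lambda^{-1}$ and is a sum of independent positive terms of norm at most $4T^{-8}$. Bernstein's inequality with $U=v=4T^{-8}$, $k=N$ and $t=T^{-3}$ gives the first bound in (5), except with probability $CNe^{-T^2/12}$. That bound continues the induction. The size $|Z_\lambda|$ is binomial with mean comparable to $T^8\mathcal N(\lambda)$, so Chernoff's inequality gives the second bound.

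Since $\mathcal N(\lambda)\le2\mathcal N(2\lambda)$, the stopping rule gives $\hat d_\lambda\lesssim N\lambda^{2r_0}\le N\lambda$ on $\Lambda$. For each fixed $r'\ge1/2$, treating $\lambda\le\lambda_{r'}$ and $\lambda>\lambda_{r'}$ separately shows that

$$
\min\{N\lambda^{2r'},\ \lambda^{-\beta}+T^{10}\}\lesssim d_{r'}. \tag{6}
$$

Thus $\hat d_\lambda\lesssim d_{r_0}$. It follows that $N\lambda_{\min}^{2r_0}\lesssim d_{r_0}$, so $\lambda_{\min}\lesssim\lambda_{r_0}\le\lambda_r$. Level $\lambda$ costs $\widetilde O(\hat d_\lambda/\lambda+\hat d_\lambda^2)=\widetilde O(N)$. □

From now on we condition on dictionaries satisfying lemma 1. Outside this event, if a size requirement below fails, we return $\hat\lambda=\hat m=1$ and $\hat f=0$.

Fix $\lambda\in\Lambda$, $\mu\in[\lambda/2,\nu\lambda]$ and an integer $n$ with

$$
T^2\max\{1/\lambda,\hat d_\lambda\}\le n\le N. \tag{7}
$$

From $n$ fresh points form disjoint folds $I_1,\dots,I_T$, of sizes $n_t=\lfloor n/(2T)\rfloor$ for $t<T$ and $n_T=\lfloor n/2\rfloor$. We use $J=\lfloor n/(T^2\hat d_\lambda)\rfloor$ machines. Each machine receives each point independently with probability

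$$
q(x)=\min\Big\{1,\ \frac{1+\tilde\ell_\lambda(x)/\hat d_\lambda}{J}\Big\}.
$$

It sets $w_i=1/q(x_i)$ for the points it receives and $w_i=0$ for the others. Starting from $h_0=0$, it computes

$$
h_t=h_{t-1}-(\widetilde L_\lambda+\mu I)^{-1}\Big(\frac1{n_t}\sum_{i\in I_t}w_i\big(h_{t-1}(x_i)-y_i\big)K_{x_i}+\mu h_{t-1}\Big). \tag{8}
$$

Let $\hat f_\mu$ be the average of $h_T$ over the machines. We need its error to be small in total and also in every single direction.

**Proposition 1.** *The expected cost of $\hat f_\mu$ is $\widetilde O(n\hat d_\lambda)$. For $e=A_\lambda^{1/2}(\hat f_\mu-f_\mu)$,*

$$
\|E[e\otimes e]\|\lesssim\frac1n,\qquad \operatorname{Tr}E[e\otimes e]\lesssim\frac{\hat d_\lambda}n. \tag{9}
$$

**Proof.** The diagonal entries and the entries between the $n$ points and $Z_\lambda$ cost $\widetilde O(n\hat d_\lambda)$. Each machine holds a binomial number of points with mean $O(T^2\hat d_\lambda)$. The $J$ local Gram matrices therefore cost $\widetilde O(n\hat d_\lambda)$ in expectation, and (8) needs nothing else.

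Consider one machine. Put
$$\varphi_x=A_\mu^{-1/2}K_x,\qquad e_t=A_\mu^{1/2}(h_t-f_\mu),\qquad P=A_\mu^{1/2}(\widetilde L_\lambda+\mu I)^{-1}A_\mu^{1/2}.$$
By (5) and $A_\lambda\preceq2A_\mu$, we have $\|P-I\|\le4T^{-3}$. Since $E[(y-f_\mu(x))K_x]=\mu f_\mu$, iteration (8) reads

$$
e_t=(I-P)e_{t-1}-PX_te_{t-1}+P\xi_t.
$$

Here $X_t$ and $\xi_t$ are the centred versions of
$$\frac1{n_t}\sum_{I_t}w_i\,\varphi_{x_i}\otimes\varphi_{x_i}\qquad\text{and}\qquad\frac1{n_t}\sum_{I_t}w_i\,(y_i-f_\mu(x_i))\varphi_{x_i}.$$
Both are independent of $e_{t-1}$.

We have $E[w_i^2\mid x_i,y_i]=1/q(x_i)\le J$. By (5) and (7),
$$\|\varphi_x\|_K^2/q(x)\lesssim\max\{1/\lambda,J\hat d_\lambda\}\le n/T^2.$$
Also $E[\varphi_x\otimes\varphi_x]=LA_\mu^{-1}\preceq I$ and $|y-f_\mu(x)|\le1+R$. Therefore

$$
EX_t^2\preceq\frac CT I,\qquad E[\xi_t\otimes\xi_t]\preceq\frac{CJ}{n_t}LA_\mu^{-1}.
$$

Let $\Gamma_t=E[e_t\otimes e_t]$. For a unit vector $u$, independence gives
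$$E\langle X_tPu,e_{t-1}\rangle_K^2\le\|\Gamma_{t-1}\|\,E\|X_tPu\|_K^2\lesssim\|\Gamma_{t-1}\|/T.$$
Likewise $E\|PX_te_{t-1}\|_K^2\lesssim\operatorname{Tr}\Gamma_{t-1}/T$. Hence

$$
\|\Gamma_t\|\le\frac CT\|\Gamma_{t-1}\|+\frac{CJ}{n_t},\qquad \operatorname{Tr}\Gamma_t\le\frac CT\operatorname{Tr}\Gamma_{t-1}+\frac{CJ\hat d_\lambda}{n_t}.
$$

The initial error is bounded, and $(C/T)^T\le1/N$. The terms with $t<T$ are damped by at least one factor $C/T$, which compensates for their smaller folds. Thus $\|\Gamma_T\|\lesssim J/n$ and $\operatorname{Tr}\Gamma_T\lesssim J\hat d_\lambda/n$.

Given the $n$ data points, the machines are independent. Their common conditional mean is the iteration (8) with all $w_i=1$. The same argument applies to that iteration with $J$ replaced by $1$, so its second moment operator $\Gamma_T^*$ obeys the bounds in (9). The average over the machines has second moment operator $(1-1/J)\Gamma_T^*+\Gamma_T/J$. Finally, $\|A_\lambda^{1/2}A_\mu^{-1/2}\|^2\le2$. □

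## 5. Deriving error bounds for the selected parameters

To see regularity up to $\nu$, we extrapolate:

$$
F_\lambda=\sum_{k=1}^\nu(-1)^{k-1}\binom\nu kf_{k\lambda},\qquad \mathcal A(\lambda)=\|f_\rho-F_\lambda\|_\rho,\qquad \Delta_\lambda=F_{\lambda/2}-F_\lambda. \tag{10}
$$

**Lemma 2.** *The function $\mathcal A$ is nondecreasing, and*

$$
\mathcal A(\lambda)\le2^\nu\mathcal A(\lambda/2),\qquad \|\lambda^\nu A_\lambda^{-\nu}f_\rho\|_\rho\le\mathcal A(\lambda)\lesssim\lambda^r,\qquad \|A_\lambda^{1/2}\Delta_\lambda\|_K\le\nu\mathcal A(\lambda).
$$

**Proof.** Partial fractions give $f_\rho-F_\lambda=\psi_\lambda(L)f_\rho$, where $\psi_\lambda(\sigma)=\prod_{k=1}^\nu\frac{k\lambda}{\sigma+k\lambda}$. This product lies between $(\frac\lambda{\sigma+\lambda})^\nu$ and $\nu!(\frac\lambda{\sigma+\lambda})^\nu$. Moreover,

$$
1\ge\frac{\psi_{\lambda/2}(\sigma)}{\psi_\lambda(\sigma)}=\prod_{k=1}^\nu\Big(1-\frac\sigma{2\sigma+k\lambda}\Big)\ge\max\Big\{2^{-\nu},\ 1-\frac{\nu\sigma}{\sigma+\lambda}\Big\}.
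$$

The claims follow by spectral calculus and (3). □

We shall estimate $s_\lambda=\langle\Delta_\lambda,\widetilde L_\lambda\Delta_\lambda\rangle_K$. By (5) and lemma 2,

$$
\big|s_\lambda-\|\Delta_\lambda\|_\rho^2\big|\le\nu^2T^{-3}\mathcal A(\lambda)^2,\qquad s_\lambda\lesssim\lambda^{2r}. \tag{11}
$$

For $\lambda\in\Lambda$ take $n=\lceil TN/\hat d_\lambda^{1/2}\rceil$, which satisfies (7) by (5). Replace each of the $2\nu$ terms $f_\mu$ in $\Delta_\lambda$ by $\hat f_\mu$, using $n$ fresh points for each. From two independent copies $\hat\Delta'$ and $\hat\Delta''$ of this estimator, form

$$
S=\langle\hat\Delta',\widetilde L_\lambda\hat\Delta''\rangle_K.
$$

This needs only values on the dictionary, so it needs no new kernel entries. Let $\hat s_\lambda$ be the median of $2T+1$ independent copies of $S$.

**Proposition 2.** *All the $\hat s_\lambda$ together use $O(N/T^2)$ points and have expected cost $\widetilde O(N\sqrt{d_{r_0}})$. With probability at least $1-N^{-4}$,*

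$$
|\hat s_\lambda-s_\lambda|\le\tfrac14\big(s_\lambda+\hat d_\lambda/N\big)\qquad\text{for all }\lambda\in\Lambda. \tag{12}
$$

**Proof.** There are $O(T^2)$ calls to proposition 1. Each uses $O(N/T^4)$ points and costs $\widetilde O(N\hat d_\lambda^{1/2})$.

Put $\delta=A_\lambda^{1/2}\Delta_\lambda$ and $G=A_\lambda^{-1/2}\widetilde L_\lambda A_\lambda^{-1/2}$, so that $0\preceq G\preceq2I$. The errors $e'=A_\lambda^{1/2}\hat\Delta'-\delta$ and $e''=A_\lambda^{1/2}\hat\Delta''-\delta$ are independent and satisfy (9). We have

$$
S-s_\lambda=\langle e'+e'',G\delta\rangle_K+\langle e',Ge''\rangle_K.
$$

The first term has second moment $O(\|G\delta\|_K^2/n)=O(s_\lambda/n)$. The second has second moment at most $4\|E[e'\otimes e']\|\,E\|e''\|_K^2\lesssim\hat d_\lambda/n^2$. By the choice of $n$,
$$E(S-s_\lambda)^2\lesssim T^{-1}(s_\lambda+\hat d_\lambda/N)^2.$$
One copy of $S$ thus violates the bound in (12) with probability $O(1/T)$. The median does so with probability at most $2^{2T+1}(C/T)^{T+1}\le N^{-5}$. □

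We can now state the selection rule. Call $\lambda\in\Lambda$ *significant* if $\hat s_\lambda\ge\hat d_\lambda/N$. Let $\hat\lambda$ be the smallest significant value, or $1$ if there is none. With all sums taken over $\Lambda$, put

$$
\hat{\mathcal A}(\lambda)=\sum_{\substack{\mu\le\lambda\\ \mu\text{ significant}}}\sqrt{\hat s_\mu},\qquad \hat v=\frac{\hat d_{\hat\lambda}}{N\hat\lambda}+\hat\lambda^2\sum_{\mu\ge\hat\lambda}\frac{\hat{\mathcal A}(\mu)^2}{\mu^3},\qquad \hat m=\lceil1/\hat v\rceil. \tag{13}
$$

**Proposition 3.** *Under (12), every $\lambda\in\Lambda$ satisfies $\hat{\mathcal A}(\lambda)\lesssim\lambda^r$ and $\mathcal A(\lambda)\lesssim\hat{\mathcal A}(\lambda)+\varepsilon_r$. Moreover,*

$$
\mathcal A(\hat\lambda)\lesssim\varepsilon_r,\qquad \hat d_{\hat\lambda}\lesssim\min\{N\hat\lambda^{2r},d_r\}. \tag{14}
$$

**Proof.** If $\mu$ is significant, (12) gives $\frac35s_\mu\le\hat s_\mu\le\frac53s_\mu$. With (11), this proves $\hat{\mathcal A}(\lambda)\lesssim\lambda^r$ and $\hat d_{\hat\lambda}\lesssim N\hat\lambda^{2r}$. The latter bound is trivial if no value is significant. Then (5) and (6) give $\hat d_{\hat\lambda}\lesssim d_r$.

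If $\mu$ is not significant, then $s_\mu\lesssim\min\{\hat d_\mu/N,\mu^{2r}\}$. Splitting the sum at $\lambda_r$ gives

$$
\sum_{\mu\text{ not significant}}\sqrt{s_\mu}\lesssim\sum_{\mu\le\lambda_r}\mu^r+\sum_{\mu>\lambda_r}\sqrt{\frac{\mu^{-\beta}+T^{10}}N}\lesssim\varepsilon_r.
$$

By telescoping, (11) and the monotonicity of $\mathcal A$, every $\lambda\in\Lambda\cup\{\lambda_{\min}/2\}$ satisfies

$$
\mathcal A(\lambda)\le\mathcal A(\lambda_{\min}/2)+\sum_{\mu\le\lambda}\sqrt{s_\mu}+2\nu T^{-1/2}\mathcal A(\lambda).
$$

The first term is $O(\varepsilon_r)$ by lemmas 1 and 2, and the last can be absorbed on the left. Hence $\mathcal A(\lambda)\lesssim\hat{\mathcal A}(\lambda)+\varepsilon_r$. Since $\hat{\mathcal A}(\hat\lambda/2)=0$, we obtain $\mathcal A(\hat\lambda)\le2^\nu\mathcal A(\hat\lambda/2)\lesssim\varepsilon_r$. □

**Proof of theorem 2.** Compute $\hat\lambda$ from the first half of the sample. Estimate each term of $F_{\hat\lambda}$ by proposition 1, using $\lfloor N/(2\nu)\rfloor$ points of the second half. Condition (7) holds by (5). Let $\hat f$ be the result, clipped to $[-1,1]$.

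On the events of lemma 1 and proposition 2, the conditional risk is $O(\mathcal A(\hat\lambda)^2+\hat d_{\hat\lambda}/N)$, which is $O(\varepsilon_r^2)$ by (14). The training cost is $\widetilde O(N\hat d_{\hat\lambda})=\widetilde O(Nd_r)$. These events fail with probability at most $N^{-3}$, and then the loss is at most $4$ and the cost at most $N^2$. The sampler depends on the labels only through $\hat\lambda$, which takes at most $2T$ values. □

The selected $\hat\lambda$ may be much larger than $\lambda_r$. For theorem 1 we therefore need a bound on (1) in terms of the actual bias curve.

**Proposition 4.** *Let $\lambda\in\Lambda$, and suppose that the local sample size in (1) satisfies $n\lambda\gtrsim\hat d_\lambda$. Then*

$$
E\|\overline f_{D,\lambda}-f_\rho\|_\rho^2\lesssim\mathcal A(\lambda)^2+\frac{\hat d_\lambda}{mn}+\frac{\hat d_\lambda}n\,\lambda^2\sum_{\mu\ge\lambda}\frac{\mathcal A(\mu)^2}{\mu^3}.
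$$

**Proof.** Write $A=A_\lambda$, $\hat L=L_{D_1}$ and $\hat A=\hat L+\lambda I$, and put

$$
\Xi=\|A\hat A^{-1}\|,\qquad \Theta=\|A^{-1/2}(L-\hat L)\|,\qquad \Upsilon=\Big\|A^{-1/2}\frac1n\sum_{D_1}(y-f_\rho(x))K_x\Big\|_K.
$$

Let $\mathcal B=2n^{-1/2}\big((n\lambda)^{-1/2}+\mathcal N(\lambda)^{1/2}\big)$ and $t=\log(2/\delta)$. By [13, proposition 1, equation (24) and lemma 3], each of the bounds
$$\Xi\le2(\mathcal B^2t^2/\lambda+1),\qquad\Theta\le\mathcal Bt,\qquad\Upsilon\le2\mathcal Bt$$
holds with probability at least $1-\delta$. Here $\mathcal B^2\lesssim\hat d_\lambda/n\lesssim\lambda$. So every fixed moment of $\Xi$, $\Theta/\mathcal B$ and $\Upsilon/\mathcal B$ is bounded.

Also $\|A^{1/2}\hat A^{-1/2}\|^2\le\Xi$ by [13, lemma 1]. With $W=I-g_\lambda(\hat L)\hat L$, condition (2) gives

$$
\|f_{D_1,\lambda}-f_\rho+Wf_\rho\|_\rho\le b\,\Xi\Upsilon,\qquad Ef_{D_1,\lambda}-f_\rho=-E[Wf_\rho].
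$$

Split $f_\rho=f^-+f^+$, where $f^-=\mathbf 1_{[0,\lambda)}(L)f_\rho$. Lemma 2 gives $\|f^-\|_\rho\le2^\nu\mathcal A(\lambda)$. If $M^2=n^{-1}\sum_{D_1}f^-(x)^2$, then
$$\|Wf^-\|_\rho\le\|f^-\|_\rho+b\,\Xi^{1/2}M.$$
Here $EM^2=\|f^-\|_\rho^2$. Since $\|f^-\|_\infty\le R$, also $(EM^4)^{1/2}\lesssim\|f^-\|_\rho^2+1/n$.

For $f^+$ we use the telescoping identity

$$
I=\hat A^{\nu-1}A^{1-\nu}+\sum_{j=0}^{\nu-2}\hat A^j(L-\hat L)A^{-1-j}
$$

and the bound $\|A^{1/2}W\hat A^jA^{1/2}\|\le b\,\Xi\lambda^{j+1}$ for $j<\nu$. With $v=\lambda^2\|A^{-1}f^+\|_K^2\le R^2$, these give

$$
\|Wf^+\|_\rho\lesssim\Xi\lambda^\nu\|A^{1/2-\nu}f^+\|_K+\Xi\Theta\sqrt v\lesssim\Xi\,\mathcal A(\lambda)+\Xi\Theta\sqrt v.
$$

By the Cauchy–Schwarz inequality,

$$
\|Ef_{D_1,\lambda}-f_\rho\|_\rho^2\lesssim\mathcal A(\lambda)^2+\frac{\hat d_\lambda v}n,\qquad E\|f_{D_1,\lambda}-f_\rho\|_\rho^2\lesssim\mathcal A(\lambda)^2+\frac{\hat d_\lambda}n.
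$$

By independence, the risk of (1) is at most the first quantity plus $1/m$ times the second. Finally, group the eigenvalues of $L$ into the intervals $(\mu/2,\mu]$. Lemma 2 then gives $v\lesssim\lambda^2\sum_{\mu\ge\lambda}\mu^{-3}\mathcal A(\mu)^2$. □

**Proof of theorem 1.** Part (a) follows from lemma 1 and proposition 2. On their events, proposition 3 gives

$$
\hat v\lesssim\hat\lambda^{2r-1}+\hat\lambda^2\sum_{\mu\ge\hat\lambda}\mu^{2r-3}\lesssim\min\big\{1,\ T\hat\lambda^{\min\{2,2r-1\}}\big\}.
$$

Together with (14) and lemma 2, this proves (c).

It also gives $\hat m\hat v\lesssim1$. Since $\hat m\le N/T^{10}+1$, the local sample size satisfies $n\asymp N/\hat m\gtrsim N\hat v\ge\hat d_{\hat\lambda}/\hat\lambda$. Propositions 3 and 4 bound the conditional risk by a constant times

$$
\varepsilon_r^2+\frac{\hat d_{\hat\lambda}}n\Big(\hat v+\frac{\varepsilon_r^2}{\hat\lambda}\Big)\lesssim\varepsilon_r^2+\frac{\hat d_{\hat\lambda}}N\lesssim\varepsilon_r^2.
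$$

The exceptional event has probability at most $N^{-3}$, and $\|\overline f\|_\rho\le b/\hat\lambda\le bN$ always. This proves (b). □

## 6. Proving the lower bounds

We hide the signal in coordinates with small eigenvalues. Coordinates with large eigenvalues mask it, so that a point reveals little about the signal until it has taken part in many kernel evaluations.

Let $p$ be as in theorem 3, and put

$$
d=2\lfloor d_r/p^8\rfloor,\qquad \tau=p^4\lambda_r,\qquad \alpha^2=p^3\varepsilon_r^2,\qquad \Sigma=\operatorname{diag}(\tau d/l)_{l=1}^d,\qquad \kappa^2=p^2\operatorname{Tr}\Sigma.
$$

Then $\kappa^2\le p^3\tau d\le1$. On $\mathcal X=[-p,p]^d\times\{1,\dots,2d\}$ define

$$
K\big((x,c),(x',c')\big)=x^{\mathsf T}\Sigma x'+h(x)h(x')\mathbf 1_{\{c=c'\}},\qquad h(x)=(\kappa^2-x^{\mathsf T}\Sigma x)_+^{1/2}.
$$

The second term makes the diagonal equal to $\kappa^2$, so diagonal requests carry no information. Let $x$ be standard Gaussian conditioned on the cube, and let the *cell* $c$ be independent and uniform.

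Let $V_0$ be the span of the last $d/2$ coordinates. For $\theta\in V_0$ with $|\theta|\le2\alpha$, take labels $y=\pm1$ with conditional mean $f_\theta(x,c)=\langle\theta,x\rangle$. This is legitimate because $d_r^2\le N$ gives

$$
\|f_\theta\|_\infty^2\le p^2d|\theta|^2\le8p^{-3}. \tag{15}
$$

These problems belong to $\mathcal P(r,\beta)$. Since $h$ is even, the last $d/2$ coordinate functions are eigenfunctions of $L$, with eigenvalues at least $\tau/2$. Hence $\|L^{-r}f_\theta\|_\rho\lesssim p^{3/2-4r}\to0$. The operator $L$ has rank at most $3d$ and trace $\kappa^2$, so

$$
\mathcal N(\lambda)\le\min\{3d,\kappa^2/\lambda\}\le3d(p^3\tau/\lambda)^\beta\le(6/p)\lambda^{-\beta}.
$$

Fix integers $Q\ge N$ and $1\le k\le d$, and cut the procedure off after $Q$ requests. Add $k$ unlabelled test inputs $z_j=(x_{N+j},c_*)$, with independent vectors and one common uniform cell. Each $z_j$ has law $\rho_X$. An event is *observable* if it is determined by the analyst's information, the test vectors and the values $K(z_j,\cdot)$ on the sample.

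Write $P_\theta$ for the law of this experiment. In the reference law $P_*$, the vectors are untruncated Gaussians, the labels are independent fair signs, and diagonal requests are answered by $\kappa^2$.

For $\omega\in\{0,1\}^p$, define *run $\omega$* as follows. Feed the sampler the bits of $\omega$ and let it make up to $Q$ requests, ignoring the analyst. Then request all pairs of a sample point and a test point. This run does not depend on the labels.

A requested pair $i\ne j$ is a *collision* if $c_i=c_j$. Let $\mathcal F_\omega$ be generated by the seed, the test vectors and, for each requested pair $i\ne j$:

- the value $x_i^{\mathsf T}\Sigma x_j$;
- whether the pair is a collision;
- both vectors, if it is.

Two distinct points are *neighbours* if their pair is requested. Let $k_i$ be the number of neighbours of $i$ within the sample, so that $\sum_i k_i\le2Q$. A sample point is *exposed* if $k_i>d$ or if it takes part in a collision. Let $\mathcal C_\omega\in\mathcal F_\omega$ be the event that at most $11Q/d$ points are exposed.

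Finally, fix a subspace $V\subseteq V_0$ with orthogonal projection $P_V$. For a set $J$ of points, let $\Pi_J$ be the orthogonal projection onto $\operatorname{span}\{\Sigma x_j:j\in J\}$. Put

$$
\eta(j)=\min\{1,\ 32p^2j(\dim V+p^2j)/d^2\}.
$$

**Lemma 3.** *Let $\mathcal R$ be the event that all vectors lie in the cube, all events $\mathcal C_\omega$ hold, and $\|P_V\Pi_J\|^2\le\eta(|J|)$ for every $J$. Then $P_*(\mathcal R^c)\le e^{-c_1p^2}$ for an absolute constant $c_1>0$.*

**Proof.** The cube condition fails with probability at most $4Nde^{-p^2/2}$.

Consider a point that has had no collision and has at most $d$ neighbours so far. Given the past and all other cells, its cell is uniform on at least $d$ values. Each request therefore causes a first collision for such a point with conditional probability at most $2/d$. Except with probability $e^{-cN/d}$, at most $8Q/d$ points are exposed in this way, and at most $N/d$ points lie in the cell $c_*$. At most $2Q/d$ points have $k_i>d$. Since $N/d\ge\sqrt N$, we may take a union bound over $\omega$.

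Fix $J\neq\emptyset$ and put $u=p^2|J|$. We may assume $u\le d$, since otherwise $\eta(|J|)=1$. The extreme singular values of a standard Gaussian $i\times j$ matrix lie within $\sqrt i\pm(\sqrt j+t)$, each except with probability $e^{-t^2/2}$ [10]. Take $t=\sqrt u/4$. The map $P_V\Sigma$ has rank $\dim V$ and norm at most $2\tau$, and the first $u$ diagonal entries of $\Sigma$ are at least $\tau d/u$. Except with probability $2e^{-u/32}$, every $x=\sum_{j\in J}a_jx_j$ with $\sum a_j^2=1$ thus satisfies

$$
|P_V\Sigma x|\le2\tau\big(\sqrt{\dim V}+\sqrt u\big),\qquad |\Sigma x|\ge\frac{\tau d}{2\sqrt u}.
$$

These give $\|P_V\Pi_J\|^2\le\eta(|J|)$. There are at most $(2N)^j$ sets of size $j$, and a union bound finishes the proof. □

Let $\pi$ be a prior on $\{\theta\in V:|\theta|\le2\alpha\}$, and put $P_\pi=\int P_\theta\,d\pi$. In run $\omega$, let $J_i$ be the set of all $k_i+k$ neighbours of $i$, and put $\eta_i=\eta(k_i+k)$. Set $\gamma_i=1$ if $i$ is exposed or $\|P_V\Pi_{J_i}\|^2\le\eta_i$, and set $\gamma_i=0$ otherwise. We truncate the likelihood ratio one point at a time:

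$$
\mathcal L_\omega=\int\prod_{i=1}^N\big(1+y_i\gamma_i\langle\theta,x_i\rangle\big)\,d\pi(\theta).
$$

On $\mathcal R$ every $\gamma_i$ equals $1$. With $M_j=\int\theta^{\otimes j}d\pi$, expanding the product gives

$$
E_*[\mathcal L_\omega\mid\mathcal F_\omega,y]=1+\Phi_\omega,\qquad \Phi_\omega=\sum_{S\ne\emptyset}c_{S,\omega}\prod_{i\in S}y_i,
$$

where

$$
c_{S,\omega}=E_*\Big[\Big\langle M_{|S|},\bigotimes_{i\in S}\gamma_ix_i\Big\rangle\ \Big|\ \mathcal F_\omega\Big].
$$

Call $i\in S$ *hidden* if it is unexposed and has no unexposed neighbour in $S$. The *profile* of $S$ consists of its set $U$ of hidden points and the degrees $(k_i)_{i\in U}$. The profile is $\mathcal F_\omega$-measurable, and it determines the weight $w_\omega(S)=\prod_{i\in U}\eta_i$.

We use two forms of hypercontractivity [22]. A polynomial $F$ of degree $j$ in Gaussian variables satisfies $\|F\|_{2p}^2\le(2p)^j\|F\|_2^2$. A multilinear polynomial in independent signs, with coefficients $c_S$, satisfies $\|F\|_{2p}^2\le\sum_S(2p)^{|S|}c_S^2$.

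**Lemma 4.** *Fix $\omega$, a set $S$ of size $j$, and a profile of weight $w$. Under $P_*$,*

$$
\big\|c_{S,\omega}\mathbf 1_{\{S\text{ has this profile}\}}\big\|_{2p}^2\le(2p)^j\,\|M_j\|^2\,w.
$$

**Proof.** The set $U$ and the numbers $\eta_i$, $i\in U$, are now fixed. Condition on the seed, all cells, and all vectors outside $U$. For $i\in U$, let $\Pi_i$ be the projection associated with the neighbours of $i$ so far. Interrupt the run just before any request that would:

- join two points of $U$;
- be a collision involving a point of $U$; or
- make $\|P_V\Pi_i\|^2>\eta_i$ for some $i\in U$.

Each condition can be checked before the request is answered. Let $\mathcal G$ be the information available when this process ends.

Every answered request is either already known, or reveals a predictable linear functional of a single $x_i$ with $i\in U$. By induction, given $\mathcal G$, these vectors are independent Gaussians with means $\Pi_ix_i$ and covariances $I-\Pi_i$.

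Let $\mathcal D$ be the event that $S$ has the given profile and $\gamma_i=1$ for all $i\in S$. On $\mathcal D$ there is no interruption. When there is no interruption, $\mathcal G$ determines the whole record of the run, and hence the profile. On the given profile, no unexposed point of $S$ has a neighbour in $U$, so $\mathcal G$ also determines $\gamma_i$ for all $i\in S$. Thus $\mathcal D\cap F\in\mathcal G$ for every $F\in\mathcal F_\omega$. The variable to be bounded is therefore $E_*[\mathbf 1_{\mathcal D}Z\mid\mathcal F_\omega]$, where

$$
Z=\Big\langle M_j,\ \bigotimes_{i\in S\setminus U}P_Vx_i\otimes\bigotimes_{i\in U}P_V\Pi_ix_i\Big\rangle.
$$

It suffices to bound $\|Z\|_{2p}$.

For $i\in U$, add to $P_V\Pi_ix_i$ a centred Gaussian vector with covariance $\eta_iP_V-P_V\Pi_iP_V\succeq0$, independently given $\mathcal G$. Call the sum $\zeta_i$. For fixed $u_i\in V$, the process
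$$\exp\sum_{i\in U}\Big(\langle u_i,\Pi_ix_i\rangle-\tfrac12|\Pi_iu_i|^2\Big)$$
is a martingale of mean one along the requests. Hence
$$E\exp\sum_{i\in U}\langle u_i,\zeta_i\rangle=\exp\Big(\tfrac12\sum_{i\in U}\eta_i|u_i|^2\Big).$$
So the $\zeta_i$ are independent with laws $N(0,\eta_iP_V)$, and they are independent of the initial conditioning.

Replace each $P_V\Pi_ix_i$ in $Z$ by $\zeta_i$. The result is a Gaussian polynomial of degree $j$ with second moment $\|M_j\|^2w$, and its conditional mean given $\mathcal G$ is $Z$. Jensen's inequality and hypercontractivity complete the proof. □

**Proposition 5.** *Suppose that $H\ge13Q/d+\sum_{i\le N}\eta(k_i+k)$ whenever $\sum k_i\le2Q$. For independent $\theta,\theta'\sim\pi$, put*

$$
\chi=4E\big[\exp\big(90p^2H|\langle\theta,\theta'\rangle|\big)-1\big].
$$

*Then every observable event $\mathcal E$ satisfies*

$$
P_\pi(\mathcal E)\le P_*(\mathcal E)+\sqrt{\chi P_*(\mathcal E)}+o(1),
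$$

*uniformly in $V$, $\pi$ and $\mathcal E$.*

**Proof.** We first sum the weights. The unexposed points of $S$ that are not hidden induce a graph without isolated vertices. Such a graph has a spanning forest of stars, each with at least one leaf. So $S$ is a disjoint union of exposed points, hidden points, and stars with unexposed centres. It follows that $\sum_Sw_\omega(S)t^{|S|}$ is dominated, coefficient by coefficient, by

$$
\prod_{i\text{ exposed}}(1+t)\prod_{i\text{ unexposed}}\Big(1+\eta_it+t\big((1+t)^{k_i}-1\big)\Big).
$$

For $k_i\le d$, the series $(1+t)^{k_i}-1$ is dominated by $(k_i/d)(e^{dt}-1)$. On $\mathcal C_\omega$ we therefore have

$$
\sum_{|S|=j}w_\omega(S)\le W_j,\qquad\text{where}\quad\sum_{j\ge0}W_jt^j=\exp(Hte^{dt}). \tag{16}
$$

Let $Y_j$ be the maximum of $c_{S,\omega}^2/w_\omega(S)$ over all $\omega$ and all $S$ of size $j$. There are at most $2^pN^{2j}$ choices of $\omega$, $S$ and a profile. Lemma 4 and $p\ge\log N$ give

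$$
E_*Y_j\le(2^pN^{2j})^{1/p}(2p)^j\|M_j\|^2\le2(2e^2p)^j\|M_j\|^2.
$$

Now apply hypercontractivity in the labels, with everything else fixed, and bound the maximum over $\omega$ by the sum of $2p$-th powers. Using (16) and $\|M_j\|^2=E\langle\theta,\theta'\rangle^j$, we get

$$
E_*\max_\omega\mathbf 1_{\mathcal C_\omega}\Phi_\omega^2\le2\sum_{j\ge1}(2p)^jW_j\,E_*Y_j\le4E\sum_{j\ge1}W_j\big(30p^2|\langle\theta,\theta'\rangle|\big)^j\le\chi. \tag{17}
$$

The last step uses $30p^2d|\langle\theta,\theta'\rangle|\le1$, which follows from (15).

Let $\mathcal E_\omega$ be the event that $\mathcal E$ and $\mathcal C_\omega$ occur and that the analyst's bits, padded with zeros, equal $\omega$. These events are disjoint, and $\mathcal E_\omega$ is determined by $\mathcal F_\omega$ and the labels. The event $\mathcal R$ does not involve the labels. On it, each $\mathcal L_\omega$ is the true likelihood ratio, up to the factor $1+o(1)$ that comes from conditioning on the cube. Hence

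$$
P_\pi(\mathcal E)\le\sum_\omega E_*[\mathcal L_\omega\mathbf 1_{\mathcal E_\omega\cap\mathcal R}]+o(1).
$$

The mean of $|\mathcal L_\omega|$ over the labels is at most $\int\prod_i\max\{1,|\langle\theta,x_i\rangle|\}\,d\pi$. By (15) and Gaussian tails, this has second moment at most $(1+1/N)^N\le e$. Removing $\mathcal R$ therefore changes the sum by at most $2^p\sqrt{eP_*(\mathcal R^c)}=o(1)$. We obtain

$$
P_\pi(\mathcal E)\le\sum_\omega E_*[(1+\Phi_\omega)\mathbf 1_{\mathcal E_\omega}]+o(1).
$$

The Cauchy–Schwarz inequality and (17) finish the proof. □

**Proof of theorem 3.** Let $\pi_0$ be the law $N(0,(2\alpha^2/d)P_{V_0})$ conditioned on $\alpha/2\le|\theta|\le2\alpha$. Its density with respect to the unconditioned law is at most $2$. The assumed risk bound is $p\varepsilon_r^2=\alpha^2/p^2$.

(a) Take $V=V_0$, $k=1$, $\pi=\pi_0$ and $Q=\lfloor N\sqrt{d_r}/p^{20}\rfloor$. Here $\eta(j)\lesssim p^2j/d$, so we may take $H\lesssim p^2Q/d$. Under the unconditioned law of $\theta$, the product $\langle\theta,\theta'\rangle$ is Gaussian given $\theta'$, with standard deviation $O(\alpha^2/\sqrt d)$. Since

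$$
\frac{p^2H\alpha^2}{\sqrt d}\lesssim\frac{p^{19}Q}{N\sqrt{d_r}}\le\frac1p,
$$

we have $\chi=o(1)$.

Let $\mathcal E$ be the event that the procedure stops within $Q$ requests and $|\hat f(z_1)|\le\alpha/\sqrt p$. Under $P_\pi$, Markov's inequality gives $|\hat f(z_1)-f_\theta(z_1)|\le\alpha/\sqrt p$ with probability at least $1-1/p$. Also $|f_\theta(z_1)|>2\alpha/\sqrt p$ with probability $1-o(1)$. Hence $P_\pi(\mathcal E)=o(1)$. Proposition 5, applied to the complement of $\mathcal E$, gives $P_*(\mathcal E)=o(1)$.

The law $P_0$ of the problem with $\theta=0$ is within $o(1)$ of $P_*$ in total variation. Under $P_0$, the risk bound gives $|\hat f(z_1)|\le\alpha/\sqrt p$ with probability $1-o(1)$. So under $P_0$ the procedure stops within $Q$ requests with probability $o(1)$.

(b) Take $k=\lfloor d/p^{18}\rfloor$ and $Q=\lfloor Nd_r/p^{42}\rfloor$. For each $\theta$ in the support of $\pi_0$, let $\pi$ be the point mass at $\theta$ and let $V=\operatorname{span}\{\theta\}$. Now $\eta(k_i+k)\lesssim p^2k_i/d+p^4k^2/d^2$, so we may take $H\lesssim p^2Q/d+p^4Nk^2/d^2$. Since $p^2\alpha^2\lesssim p^{13}d/N$,

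$$
\log(1+\chi)\lesssim1+p^{15}Q/N+p^{17}k^2/d\lesssim k/p.
$$

Let $\mathcal E^\theta$ be the event that the procedure stops within $Q$ requests and

$$
\sum_{j=1}^k\big(\hat f(z_j)-f_\theta(z_j)\big)^2\le k\alpha^2/p. \tag{18}
$$

Under $P_\theta$, inequality (18) holds with probability at least $1-1/p$.

Under $P_*$, draw $\theta\sim\pi_0$ independently of the experiment. Except with probability $e^{-cd}$, the $k\times(d/2)$ matrix formed by the $V_0$-components of the test vectors has least singular value at least $\sqrt{d/8}$. In that case, for unconditioned Gaussian $\theta$, the vector $(f_\theta(z_j))_{j\le k}$ is Gaussian with covariance at least $\alpha^2I/4$. It falls in any given ball of radius $\alpha\sqrt{k/p}$ with probability at most $(C/\sqrt p)^k$. Hence $\int P_*(\mathcal E^\theta)\,d\pi_0\le3e^{-k}$.

Proposition 5 and Jensen's inequality now give $\int P_\theta(\mathcal E^\theta)\,d\pi_0=o(1)$. Thus, for some $\theta$, the procedure stops within $Q$ requests with probability $o(1)$. □

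**Proof of corollary 1.** Theorem 2 with $\nu=\lceil r\rceil$ gives the upper bound. Theorem 3(b) gives the lower bound $Nd_r$, up to logarithmic factors. Theorem 3(a), applied at regularity $r_0$, gives the lower bound $N\sqrt{d_{r_0}}$ on a problem with $f_\rho=0$, and that problem also belongs to $\mathcal P(r,\beta)$. Known regularity is the case $r_0=r$. Finally, $d_r\ge\sqrt{d_{r_0}}$ if and only if $2r+\beta\le2(2r_0+\beta)$. □
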